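\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Counting Seats: A Short Proof of the SVARM-IQ Guarantees\\ for Any-order Shapley Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interaction indices extend the Shapley value (SV) from single features to groups, and in general their
exact computation takes exponentially many model evaluations. The algorithm SVARM-IQ estimates them by
stratifying sampled coalitions. Its main guarantee is that the estimates are unbiased and obey an explicit
variance bound at every order. The published proof uses twelve cases for pairs, an induction for higher
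orders, and a cited inverse moment formula. We prove the same guarantee, with the same constants, from one
counting lemma that applies to all orders, one conditioning step, and one elementary integral.
The method also recovers the exponential tail bound and improves the constants beyond pairs.
\end{abstract}

\section{INTRODUCTION}

Explanations of machine learning models often treat features as players of a cooperative game and score them
by the Shapley value (SV) \citep{Shapley}. Effects that only arise within groups of features call for
interaction indices \citep{Grabisch}. These depend on all $2^n$ coalitions of the $n$ players, so they are
usually estimated, and one needs to know how accurate the estimates are.

\citet{SVARMIQ} answer this question for their algorithm SVARM-IQ. Their main result, Theorem~4.2, bounds
the variance of each estimate by a weighted sum of variances within \emph{strata} of coalitions. The largest
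part of its proof shows that no stratum is sampled too rarely. For pairs, this is checked in twelve cases,
according to the parity of $n$, the coalition size, and the number of interacting players present.
Higher orders receive a separate argument by induction on the order.

None of these distinctions is needed. A random coalition of size $s$ arises by seating the players at random
in two blocks of $s$ and $n-s$ seats, and a stratum prescribes a block for each interacting player.
If the smaller block has $m$ seats, then \emph{whatever the prescription is}, the first of these players has
at least $m$ suitable seats and the second at least $m-1$. For pairs, the factor $m(m-1)$ cancels exactly
against the size distribution of the algorithm. For higher orders, $m(m-1)\ge 2$ is all that is required.

\paragraph{Contribution.}
\begin{enumerate}
\item \emph{Short proof} (Appendices~\ref{app:hit} and~\ref{app:var}): We prove unbiasedness and the variance
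bound for the unchanged algorithm, for every index and every order $k\ge2$, without relying on any cited result.
\item \emph{Tail bound} (Theorem~\ref{thm:tail}): The inequality that we integrate to bound the variance gives,
when evaluated at a point, a tail bound that implies the published one.
\item \emph{Sharper constants} (Proposition~\ref{prop:sharp}): Counting the seats of all interacting players
improves the constant and yields a tailored size distribution for every order $3\le k\le n/2$.
\end{enumerate}

\paragraph{Related work.}
\citet{Maleki} stratified the SV by coalition size. Stratified SVARM \citep{SVARM} refines the strata so that
each evaluation serves all players. SVARM-IQ \citep{SVARMIQ} carries this over to interactions and, following
\citet{SHAPIQ}, evaluates very small and very large coalitions exhaustively.
Among later analyses, \citet{LiYu} treat a similar stratified estimator for values of single players.
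\citet{Liu} derive the leading error term of such estimators, with a remainder controlled by the largest
absolute value of the game. \citet{Thies} bound the variance of an unstratified estimator of interactions.
The closest work to ours, and the only proof of the SVARM-IQ bound that we know of, is Appendix~E of
\citet{SVARMIQ}.

Two of our ingredients are classical. Conditioning on how a sample falls into strata is the usual treatment
of post-stratification \citep{Holt}, and the original proof does so too. Obtaining an inverse moment by
integrating a generating function is the method of \citet{Chao}, whose formula the original proof cites.
Our simplification lies in the count of Lemma~\ref{lem:hit}, the telescoping bound on the normalizing constant,
and the use of a single inequality for both variance and tail.

\section{SHAPLEY-BASED INTERACTION INDICES}

Let $\mathcal N=\{1,\dots,n\}$ be the players and $\nu:2^{\mathcal N}\to\mathbb R$ an arbitrary value function.

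\begin{definition}[Cardinal Interaction Index, cf.\ \citealp{Grabisch,Fujimoto}]\label{def:cii}
Given real weights $\lambda_{k,0},\dots,\lambda_{k,n-k}$, the cardinal interaction index of a set
$K\subseteq\mathcal N$ of size $k$ is
\[
I_K=\sum_{S\subseteq\mathcal N\setminus K}\lambda_{k,|S|}\sum_{W\subseteq K}(-1)^{k-|W|}\,\nu(S\cup W).
\]
\end{definition}

The weights $\lambda_{k,\ell}=\big((n-k+1)\binom{n-k}{\ell}\big)^{-1}$ give the Shapley interaction index (SII),
which is the SV for $k=1$. Our proofs use no property of the weights.

\section{SVARM-IQ: THE STRATIFIED ESTIMATOR}

We describe the algorithm in the form that \citet[Section~4]{SVARMIQ} analyze, which includes a warm-up.

\subsection{Approximation Problem}

Let $n\ge4$ and $2\le k\le n$. The task is to produce estimates $\hat I_K$ for all sets $K$ of size $k$ from $B$
evaluations of $\nu$. Each guarantee concerns one set at a time, so we fix an arbitrary such $K$ from now on.

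\subsection{Stratified Representation}

For $h=(\ell,W)$ with $0\le\ell\le n-k$ and $W\subseteq K$, define a stratum and its coefficient by
\[
\mathcal C_h:=\{S\cup W\mid S\subseteq\mathcal N\setminus K,\ |S|=\ell\},
\qquad
a_h:=(-1)^{k-|W|}\binom{n-k}{\ell}\lambda_{k,\ell}.
\]
The strata partition $2^{\mathcal N}$, and $\mathcal C_h$ consists of $\binom{n-k}{\ell}$ coalitions of size
$\ell+|W|$. Let $I_h$ be the average of $\nu$ over $\mathcal C_h$. Grouping the terms of
Definition~\ref{def:cii} by stratum gives $I_K=\sum_h a_hI_h$.

\subsection{SVARM-IQ}

\paragraph{Size Distribution.}
For $s\in\{2,\dots,n-2\}$ put $m_s:=\min\{s,n-s\}\ge2$. The algorithm uses the following probability
distributions on these sizes:
\begin{equation}\label{eq:P}
P_2(s)=\frac{\beta_n}{m_s(m_s-1)},\qquad P_k(s)=\frac1{n-3}\quad\text{for }k\ge3.
\end{equation}
Here $\beta_n$ is the normalizing constant. \citet{SVARMIQ} give its value separately for even and odd $n$,
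but we will not need it.

\paragraph{Border Sizes.}
A deterministic rule selects a threshold $s_{\mathrm{exp}}\ge1$. Our proofs hold for every such rule.
All coalitions whose size lies outside
$\mathcal S_{\mathrm{imp}}:=\{s_{\mathrm{exp}}+1,\dots,n-s_{\mathrm{exp}}-1\}$ are evaluated, and their strata
receive the exact value $\hat I_h:=I_h$. The remaining strata are indexed by
\[
\mathcal H:=\{(\ell,W)\mid 0\le\ell\le n-k,\ W\subseteq K,\ \ell+|W|\in\mathcal S_{\mathrm{imp}}\}.
\]

\paragraph{Update Mechanism.}
The warm-up draws one uniform coalition from each $\mathcal C_h$, $h\in\mathcal H$. The other interaction sets have
their own warm-up draws, which do not enter $\hat I_K$. Let $\tilde B$ be the budget left after the border
evaluations and all warm-up draws. The sampling loop then draws coalitions $A_1,\dots,A_{\tilde B}$. For each, it
picks a size $s\in\mathcal S_{\mathrm{imp}}$ with probability
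\[
\bar P_k(s):=\frac{P_k(s)}{\sum_{s'\in\mathcal S_{\mathrm{imp}}}P_k(s')}\ \ge\ P_k(s)
\]
and then a uniform coalition of that size. All draws are independent. For $h\in\mathcal H$, let $M_h$ count the
indices $b$ with $A_b\in\mathcal C_h$, and let $\hat I_h$ be the mean of $\nu$ over these $M_h$ draws and the
warm-up draw of $\mathcal C_h$. The output is $\hat I_K:=\sum_h a_h\hat I_h$.

\section{THEORETICAL RESULTS}

Statements 4.1 to 4.5 carry the same numbers as their counterparts in \citet{SVARMIQ}.
Appendix~\ref{app:proofs} contains the proofs.

\paragraph{Notation and assumptions.}
For $h\in\mathcal H$, let $\sigma_h^2$ be the variance of $\nu$ under the uniform distribution on $\mathcal C_h$,
and let $r_h:=\max_{\mathcal C_h}\nu-\min_{\mathcal C_h}\nu$. Put $R:=\sum_{h\in\mathcal H}r_h$ and
\[
\gamma_2:=2(n-1)^2,\qquad \gamma_k:=n^{k-1}(n-k+1)^2\quad\text{for }k\ge3.
\]
As in the original analysis, $\tilde B>0$. We also take $\mathcal S_{\mathrm{imp}}\neq\emptyset$, since the output
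is exact otherwise.

\paragraph{Unbiasedness, Variance, and MSE.}
The main guarantee consists of the next two theorems, which we prove together.

\begin{theorem}\label{thm:unbiased}
The output of SVARM-IQ satisfies $\mathbb E[\hat I_K]=I_K$.
\end{theorem}

\begin{theorem}\label{thm:variance}
The output of SVARM-IQ satisfies
\[
\mathbb V[\hat I_K]\ \le\ \frac{\gamma_k}{\tilde B}\sum_{h\in\mathcal H}a_h^2\sigma_h^2
\ =\ \frac{\gamma_k}{\tilde B}\sum_{(\ell,W)\in\mathcal H}\binom{n-k}{\ell}^2\lambda_{k,\ell}^2\,\sigma_{(\ell,W)}^2 .
\]
\end{theorem}

Without bias, the mean squared error (MSE) is the variance.

\begin{corollary}\label{cor:mse}
We have $\mathbb E[(\hat I_K-I_K)^2]\le\frac{\gamma_k}{\tilde B}\sum_{h\in\mathcal H}a_h^2\sigma_h^2$.
\end{corollary}

For the SII of a pair, $|a_h|=1/(n-1)$ and the bound becomes $\frac{2}{\tilde B}\sum_{h\in\mathcal H}\sigma_h^2$.

\paragraph{$(\varepsilon,\delta)$-Approximation.}
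Chebyshev's inequality turns the MSE bound into a first tail bound.

\begin{corollary}\label{cor:cheb}
For every $\varepsilon>0$, we have
$\mathbb P(|\hat I_K-I_K|\ge\varepsilon)\le\frac{\gamma_k}{\varepsilon^2\tilde B}\sum_{h\in\mathcal H}a_h^2\sigma_h^2$.
\end{corollary}

A second one decays exponentially in the budget. The rightmost expression below is the bound of \citet{SVARMIQ}.

\begin{theorem}\label{thm:tail}
Let $\varepsilon>0$ and $x_h:=\exp\big(-2\varepsilon^2/(a_hR)^2\big)$, with $x_h:=0$ if $a_hR=0$. Then
\[
\mathbb P(|\hat I_K-I_K|\ge\varepsilon)
\ \le\ \sum_{h\in\mathcal H}2x_h\,e^{-(1-x_h)\tilde B/\gamma_k}
\ \le\ \sum_{h\in\mathcal H}\Bigg(e^{-\tilde B/(2\gamma_k^2)}
+\frac{2x_h^{\lfloor\tilde B/(2\gamma_k)\rfloor+1}}{1-x_h}\Bigg).
\]
\end{theorem}

\paragraph{Sharper Constants.}
\citet{SVARMIQ} remark that dedicated analyses could sharpen their bound for particular orders such as $3$ or $4$.
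Counting seats does this for all orders up to $n/2$ at once. None of the results above depends on this addition.

\begin{proposition}\label{prop:sharp}
Let $3\le k\le n/2$. Statements 4.1 to 4.5 remain true with $(n-3)\binom nk$ in place of $\gamma_k$.
If $P_k(s)$ is instead chosen proportional to $1/\binom{\max\{m_s,k\}}{k}$, they hold with $2k\binom nk$ in place
of $\gamma_k$.
\end{proposition}

For $n=16$ and $k=3$, the constant drops from $50176$ to $7280$ for the unchanged algorithm, and to $3360$ with the
new distribution.

\section{CONCLUSION}

The guarantees of SVARM-IQ follow from two properties of a sampled coalition. It is uniform within its stratum, and
it falls into each sampled stratum with probability at least $1/\gamma_k$. The first holds by construction, and the
second follows from counting the seats available to two players. The count also explains the distribution $P_2$,
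which is proportional to the reciprocal of the number of placements guaranteed at each size.

\paragraph{Limitations and Future Work.}
Like the original analysis, ours needs the warm-up and independent draws, so it does not cover runs that skip the
warm-up or sample without replacement. The distribution in Proposition~\ref{prop:sharp} improves the constant in an
upper bound. Whether it lowers the error on practical games remains to be tested.

\appendix

\paragraph{Organization of the Appendix.}
Appendices~\ref{app:hit} and~\ref{app:var} form the complete proof of the main guarantee.
Appendices~\ref{app:tail} and~\ref{app:sharp} add the exponential tail bound and the sharper constants.

\section{PROOFS}\label{app:proofs}

\subsection{Stratum Probabilities}\label{app:hit}

\begin{lemma}\label{lem:hit}
Every $h\in\mathcal H$ satisfies $p_h:=\mathbb P(A_1\in\mathcal C_h)\ge1/\gamma_k$.
\end{lemma}

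\begin{proof}
Let $h=(\ell,W)$ and $s=\ell+|W|$. Assign the players uniformly at random to $n$ seats, divided into a first block
of $s$ seats and a second block of $n-s$. The first block then holds a uniform coalition of size $s$. It lies in
$\mathcal C_h$ exactly when $W$ sits in the first block and $K\setminus W$ in the second.

The players of $K$ have $n(n-1)\cdots(n-k+1)$ equally likely placements. Count the suitable ones by seating these
players in turn. The first has at least $m_s$ choices and the second at least $m_s-1$. Each later player has at
least one, because $|W|\le s$ and $k-|W|\le n-s$. Since $\bar P_k(s)\ge P_k(s)$,
\begin{equation}\label{eq:count}
p_h\ \ge\ \frac{P_k(s)\,m_s(m_s-1)}{n(n-1)\cdots(n-k+1)}.
\end{equation}
Now insert \eqref{eq:P}. For $k=2$, the numerator is $\beta_n$. As $m_t$ takes each value at most twice, telescoping gives
\[
\frac1{p_h}\le\frac{n(n-1)}{\beta_n}=n(n-1)\sum_{t=2}^{n-2}\frac1{m_t(m_t-1)}
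\le2n(n-1)\sum_{m=2}^{n}\Big(\frac1{m-1}-\frac1m\Big)=2(n-1)^2 .
\]
For $k\ge3$, the numerator is at least $2/(n-3)$, so
\[
\frac1{p_h}\le
\underbrace{(n-3)\prod_{i=n-k+3}^{n}i}_{k-1\text{ factors, each}\ \le\ n}\ \cdot\
\underbrace{\frac{n-k+2}{2}}_{\le\ n-k+1}\ \cdot\ (n-k+1)\ \le\ n^{k-1}(n-k+1)^2 .\qedhere
\]
\end{proof}

\subsection{Unbiasedness and Variance}\label{app:var}

\begin{proof}[Proof of Theorems~\ref{thm:unbiased} and~\ref{thm:variance}]
Let $L$ record, for each $b$, the stratum that contains $A_b$. It determines all counts $M_h$. Conditioning on $L$
restricts each $A_b$ separately and leaves the warm-up untouched, so all draws remain independent. Each is now uniform
on its stratum, because coalitions of equal size are equally likely. Different strata use different draws. Hence,
given $L$, the estimates $\hat I_h$, $h\in\mathcal H$, are independent with means $I_h$ and variances
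$\sigma_h^2/(1+M_h)$. All other strata are exact, so
\begin{equation}\label{eq:cond}
\mathbb E[\hat I_K\mid L]=I_K,
\qquad
\mathbb E[(\hat I_K-I_K)^2\mid L]=\sum_{h\in\mathcal H}\frac{a_h^2\sigma_h^2}{1+M_h}.
\end{equation}
The count $M_h$ is a sum of $\tilde B$ independent indicators with mean $p_h$. By Lemma~\ref{lem:hit}, for $0<x\le1$,
\begin{equation}\label{eq:pgf}
\mathbb E[x^{M_h}]=\big(1-(1-x)p_h\big)^{\tilde B}\le e^{-(1-x)\tilde B/\gamma_k}.
\end{equation}
Integrating \eqref{eq:pgf} over $x\in(0,1]$ gives $\mathbb E[1/(1+M_h)]\le\gamma_k/\tilde B$.
Taking expectations in \eqref{eq:cond} now proves both theorems.
\end{proof}

\subsection{Exponential Tail Bound}\label{app:tail}

Only this subsection uses an outside result, the inequality of \citet[Theorem~2]{Hoeffding}: the mean of $N$
independent random variables with values in an interval of length $r>0$ deviates from its expectation by $t>0$ or
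more with probability at most $2\exp(-2Nt^2/r^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Only strata $h\in\mathcal H$ with $a_hr_h\ne0$ contribute to $\hat I_K-I_K=\sum_h a_h(\hat I_h-I_h)$, and their
ranges sum to at most $R$. Thus $|\hat I_K-I_K|\ge\varepsilon$ forces
$|\hat I_h-I_h|\ge\varepsilon r_h/(|a_h|R)$ for one of them. Given $L$, Hoeffding's inequality bounds the probability
of this event for a fixed $h$ by $2x_h^{1+M_h}$. A union bound and \eqref{eq:pgf} at $x=x_h$ give the first inequality.

The second inequality holds term by term. Put $u=\tilde B/\gamma_k$ and $x=x_h\in[0,1)$. If $x\le\frac12$, then
\[
2xe^{-(1-x)u}\le e^{-u/2}\le e^{-\tilde B/(2\gamma_k^2)},
\]
because $\gamma_k\ge1$. If $x>\frac12$, then $\ln x\ge1-1/x\ge-2(1-x)$, so
\[
2xe^{-(1-x)u}\le2x^{u/2+1}\le\frac{2x^{\lfloor u/2\rfloor+1}}{1-x}.\qedhere
\]
\end{proof}

\subsection{Sharper Constants}\label{app:sharp}

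\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Appendices~\ref{app:var} and~\ref{app:tail} use the values of $P_k$ and $\gamma_k$ only through
$p_h\ge1/\gamma_k$ and its consequence $\gamma_k\ge1$. It therefore suffices to improve \eqref{eq:count}.

Seat the players bound for the larger block first, breaking a tie arbitrarily. The $j$-th player has at least
$m_s-j+1$ choices, and also at least $k-j+1$. In the larger block, the latter holds because it has at least
$n/2\ge k$ seats. In the smaller block, it holds because all $k-j+1$ unseated players are then bound for that block,
which has room for them. With $\mu_s:=\max\{m_s,k\}$, there are thus at least $\mu_s(\mu_s-1)\cdots(\mu_s-k+1)$
suitable placements, and
\[
p_h\ \ge\ P_k(s)\binom{\mu_s}{k}\Big/\binom nk .
\]
For uniform $P_k$, this gives $1/p_h\le(n-3)\binom nk$. For $P_k(s)=1/\big(Z\binom{\mu_s}{k}\big)$ with normalizing
constant $Z$, it gives $1/p_h\le Z\binom nk$. Finally, the identity
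$\binom mk^{-1}=\frac{k}{k-1}\big(\binom{m-1}{k-1}^{-1}-\binom{m}{k-1}^{-1}\big)$ for $m\ge k$ lets us telescope again:
\[
Z=\sum_{s=2}^{n-2}\binom{\mu_s}{k}^{-1}
\le2\Bigg(k-2+\sum_{m=k}^{\infty}\binom mk^{-1}\Bigg)
=2\Big(k-2+\frac{k}{k-1}\Big)\le2k.\qedhere
\]
\end{proof}

\end{document}
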